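\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Aut}{\operatorname{Aut}}

\title{\bfseries Rigidity of Event Surfaces: Predicting One Edge Determines Structure and Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}\bfseries\boldmath
This paper asks whether the locations and times of events determine the scene that produced them. A moving camera sees a rigid edge sweep a surface in space-time. This surface carries no point correspondences, so a second scene could explain it by sliding along the edge. We prove that sliding is confined to an explicit finite-dimensional family of curves. If the camera translates and the edge does not look straight, then sliding requires an arc that is algebraic of genus at most one and bounded degree, or whose homogeneous coordinates solve a constant-coefficient linear differential equation of order at most six. Six is sharp. For every edge without such an arc, and every twice continuously differentiable trajectory, an arbitrarily small patch of the surface determines the full optical flow. It also determines the edge and the trajectory up to similarity, with exactly one exception: a planar edge seen from a circle whose axis lies in its plane. Consequently, structure and motion can be read out of any representation whose excess focal loss for predicting these events vanishes as the resolution increases.
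\end{quotation}

\section{Introduction}

In 1935, Wallach described how the perceived motion of a line depends on the aperture through which it is seen \cite{wallach}. Only the displacement across a contour is visible. An event camera meets this difficulty in a pure form. It reports where and when the brightness changes, which is mostly at edges, but nothing in these coordinates tells one point of an edge from another. A moving edge leaves an unmarked surface in space-time. We call it the \emph{event surface}.

Das, Daniilidis and Chaudhari \cite{f3} learn a representation, called F$^3$, by predicting where future events will occur. They argue that prediction preserves structure and motion, and that relative depth from a single event camera is well posed. Their experiments support both claims. Their analysis bounds the error of predicting a latent signal with linear dynamics, and shows that a suitably weighted loss recovers the event surface. It does not connect that surface to depth or camera motion. If two different worlds sweep the same surface, then even a perfect predictor need not distinguish them. We need to know when this happens.

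It does happen. Lines and conics are classical examples, and a helix is ambiguous under every camera motion. Faugeras conjectured that the motion of a rigid curve can nevertheless be recovered from its space-time surface in general \cite{faugeras}. The governing equations are known \cite{fp93,pf96,fabbri}. The obstacle to a uniqueness theorem is that the competing curve, its trajectory and its correspondence with the true curve are all unknown functions. To our knowledge, the exceptions have not been delimited for general space curves and general motions.

\paragraph{Contributions of this paper}
\begin{itemize}
\item We show that rigidity resolves the aperture problem for every edge outside an explicit finite-dimensional family (Theorem~\ref{thm:flow}). No motion model is needed, and the camera may be uncalibrated.
\item We construct an ambiguous curve that is not an orbit of any one-parameter projective group. It shows that the order six in the description of this family is optimal (Proposition~\ref{prop:six}).
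\item Outside this family, we give a necessary and sufficient condition for one edge to determine structure and six-degree-of-freedom motion (Theorem~\ref{thm:sfm}).
\item We deduce that accurate prediction under the objective used for F$^3$ forces a representation to retain flow, structure and motion (Theorem~\ref{thm:predict}).
\end{itemize}

\section{Results}

\subsection{Edges, cameras and event surfaces}

Let $I$ and $J$ be open intervals. A \emph{scene} consists of an edge $X:I\to\R^3$, a camera center $c:J\to\R^3$ and an orientation $R:J\to \mathrm{SO}(3)$, all of class $C^2$. Primes denote derivatives along a curve and dots denote derivatives in time. We require $(X(s)-c(t))\times X'(s)\neq0$, so that the image
\[
u(s,t)=\frac{R(t)^{-1}(X(s)-c(t))}{|R(t)^{-1}(X(s)-c(t))|}
\]
is a regular curve on the unit sphere at each time. The event surface is the set of points $(t,u(s,t))$. The optical flow is $\dot u$.

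A scene is \emph{non-degenerate} if, at every time $t$, we have $\dot c(t)\ne0$ and no arc of the edge lies in a plane through $c(t)$. In words, the camera translates and no part of the edge looks straight. An arc always means the restriction to a non-empty open interval.

A second scene $(Y,d,\tilde R)$ with image $\tilde u$ \emph{explains} the events of the first if $\tilde u(\sigma(s,t),t)=u(s,t)$ for some continuous function $\sigma$ on $I\times J$. The second edge may be longer than the first, so endpoints give no information. The second scene may also be degenerate. By the implicit function theorem $\sigma$ is $C^2$, and $\sigma'\neq0$. With $Q=\tilde RR^{-1}$, the condition reads
\begin{equation}\label{eq:main}
Y(\sigma(s,t))-d(t)=\lambda(s,t)\,Q(t)\,\big(X(s)-c(t)\big),
\end{equation}
where $\lambda>0$ is the ratio of the two depths. The two flows agree exactly where $\dot\sigma=0$. The explanation is \emph{equivalent} to the true scene if $\dot\sigma\equiv0$ and
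\[
Y\circ\sigma=kQX+b,\qquad d=kQc+b
\]
with constant $k>0$, $Q\in\mathrm{SO}(3)$ and $b\in\R^3$. No monocular method can distinguish equivalent scenes.

\subsection{Rigidity resolves the aperture problem outside a finite-dimensional family}

An arc is \emph{exponential of order at most $r$} if it can be parametrized as $(x_1,x_2,x_3)/x_0$, where $x_0,\dots,x_3$ solve one homogeneous linear differential equation with constant coefficients and order at most $r$. We call an arc \emph{special} if
\begin{itemize}
\item[(a)] it is exponential of order at most $6$, or
\item[(b)] it lies on an irreducible algebraic curve of geometric genus at most $1$ and degree at most $1300$.
\end{itemize}
The number $1300$ comes from a crude count. What matters is that it is independent of the motion. Special arcs are therefore described by finitely many parameters, although trajectories are not.

\begin{theorem}\label{thm:flow}
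If a non-degenerate scene has no special arc, then every scene that explains its events has the same optical flow. This remains true if $R(t)$ and $\tilde R(t)$ are allowed to be arbitrary invertible matrices of class $C^2$.
\end{theorem}

The proof is in Sec.~\ref{s:flow}. The last sentence covers cameras with unknown, time-varying intrinsic parameters. The theorem applies, for example, to every edge with no analytic arc, and to every irreducible algebraic curve of genus at least two, such as the rounded square $x^4+y^4=1$. Its hypotheses pass to smaller intervals, so any patch of the event surface suffices.

The argument has three parts. First, sliding forces the edge to solve an analytic differential equation, so the edge continues to a Riemann surface. Second, each of the two edges is a rational function of the position and tangent of the other. Sliding therefore extends from a short real arc to a continuous family of automorphisms of the whole Riemann surface. Third, we study the zeros and poles of $\lambda$. Either they bound the degree of the edge, or Eqn.~\ref{eq:main} becomes a linear relation between translates of the two edges. A dimension count then gives the number $6=4+4-2$.

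\paragraph{Edges that slide}
Suppose that $X(s+\tau)=S_\tau X(s)$ for a one-parameter group of similarities, as for a circle, a helix or a conical spiral. Given any trajectory and any $C^2$ function $\tau(t)$, Eqn.~\ref{eq:main} holds with $Y=X$, $\sigma=s+\tau(t)$ and $d=S_{\tau(t)}c$. Orbits of one-parameter projective groups, which include these curves, are exponential of order at most four. One might expect symmetry of this kind to account for all transcendental exceptions. It does not.

\begin{proposition}\label{prop:six}
Let $\sigma=s+t$, let $Q(t)$ be the rotation through the angle $t$ about the third axis, and let
\begin{align*}
X(s)&=\frac{(\cos s,\ \sin s,\ 1+e^{2s})}{e^s+e^{3s}},& c(t)&=(0,0,-e^{t}),\\
Y(\sigma)&=\frac{(\cos\sigma,\ \sin\sigma,\ 1+e^{\sigma})}{e^{2\sigma}+e^{3\sigma}},& d(t)&=(0,0,-e^{-2t}).
\end{align*}
These non-degenerate scenes have the same event surface and different optical flows. No arc of $X$ is algebraic or exponential of order at most five.
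\end{proposition}

Sec.~\ref{s:six} verifies this example.

\subsection{One edge determines structure and motion}

The \emph{axis} of a circle is the line through its center perpendicular to its plane.

\begin{theorem}\label{thm:sfm}
Consider a non-degenerate scene with no special arc. Its events have an inequivalent explanation if and only if the edge lies in a plane and the camera center moves on a circle whose axis lies in that plane and does not meet the edge.
\end{theorem}

The proof is in Sec.~\ref{s:sfm}. Apart from this one configuration, a single edge fixes the trajectory and its own depth up to a global scale. Polarity, intensity and inertial measurements are not used. Once the trajectory is fixed, Eqn.~\ref{eq:depth} below fixes the depth of every other rigid edge, including straight ones, at each point where $\det(X-c,X',\dot c)\neq0$.

\subsection{Representations that predict events retain structure and motion}

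We now allow noise, finite resolution and imperfect prediction. Let $\mathcal C$ be a set of scenes defined for $(s,t)\in[0,1]^2$, compact in the $C^2$ topology, in each of which $u(\cdot,t)$ is injective. Fix an open box $\mathcal W$ in time and image-plane coordinates, and divide it into voxels of side $\delta$. Let $S_\delta(\Theta)$ be the set of voxels that meet the event surface of $\Theta\in\mathcal C$.

For the true scene $\Theta$, voxel $\nu$ fires with probability $p_\nu$. We assume that $p_\nu\ge\mu_1$ on $S_\delta(\Theta)$ and $p_\nu\le\mu_0$ elsewhere, for fixed $0\le\mu_0<\mu_1\le1$. The probabilities are otherwise arbitrary and unknown. The weighted focal loss \cite{focal,f3} of a prediction $q$ has expectation
\[
\ell(p,q)=-\alpha\,p\,(1-q)^\gamma\log q-(1-\alpha)(1-p)\,q^\gamma\log(1-q),
\]
where $0<\alpha<1$ and $\gamma\geq0$. The event surface meets on the order of $\delta^{-2}$ voxels. We therefore define the excess loss of predictions $\hat e=(\hat e_\nu)$ as
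\[
\varepsilon=\delta^2\sum_\nu\Big(\ell(p_\nu,\hat e_\nu)-\inf_q\ell(p_\nu,q)\Big).
\]

\begin{theorem}\label{thm:predict}
There is a read-out $\hat e\mapsto\hat\Theta\in\mathcal C$, which uses neither $\Theta$ nor the $p_\nu$, with the following property. Let $I\times J$ be an open rectangle on which $\Theta$ is non-degenerate, has no special arc, and has its event surface inside $\mathcal W$. Along any sequence of predictions with $\delta\to0$ and $\varepsilon\to0$, every limit point of $\hat\Theta$ explains the events of $\Theta$ on $I\times J$ and has the true optical flow. It is equivalent to $\Theta$ there, unless $\Theta$ is in the configuration of Theorem~\ref{thm:sfm} on $I\times J$.
\end{theorem}

The proof is in Sec.~\ref{s:predict}. If $\hat e$ is decoded from a representation of past events, then $\hat\Theta$ is a function of that representation. The conclusion thus holds for every architecture that predicts accurately.

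\section{Discussion and Related Work}

\paragraph{The aperture problem for curves}
Waxman and Wohn \cite{waxman} observed that some entire contours leave the flow undetermined. Bergholm \cite{bergholm} characterized such contours as field lines of an invisible additional velocity field, and catalogued them. For a planar patch they are the self-projective curves of Lie. This is the closest precedent for Theorem~\ref{thm:flow}. That description concerns one instant and a given class of velocity fields. Here both depths are free functions, and the constraint is that both curves remain rigid over time.

Faugeras and Papadopoulo \cite{faugeras,fp93,pf96} derived the second-order constraint that rigidity imposes on the space-time surface. Fabbri and Kimia \cite{fabbri} extended it to occluding contours. Eqns.~\ref{eq:first} and \ref{eq:second} are these known constraints written for a pair of scenes. Our contribution is to determine what they imply about the curves. Kaminski, Fryers and Teicher \cite{kft} recover cameras and generic algebraic curves from the equations of their projections. We do not assume that either edge is algebraic, or even analytic.

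\paragraph{Critical configurations}
When correspondences or the full flow are given, ambiguity confines the scene to a quadric \cite{maybank,horn}. Critical configurations have been studied for calibrated cameras \cite{kahl} and classified for any number of projective cameras \cite{bratelund}. All of this concerns the case $\dot\sigma=0$, to which Theorem~\ref{thm:flow} reduces the problem. Eqn.~\ref{eq:quadric} is the quadric of Maybank and Horn. The exception in Theorem~\ref{thm:sfm} is the case in which the two-fold ambiguity of a moving plane \cite{lh} persists over time.

\paragraph{Geometry of events}
Gao et al.\ \cite{gao} study the event surface of a straight line under constant velocity. Zhao et al.\ \cite{zhao} recover angular and linear velocity from several such surfaces. A single line cannot reveal the motion along itself. Theorem~\ref{thm:sfm} shows that a single curved edge usually reveals all of the motion, without a constant-velocity model. The idea that a weighted prediction loss recovers the event surface is from \cite[Sec.~S.2]{f3}.

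\paragraph{Limitations and directions for future work}
Being special is necessary for an edge to slide, but a given special edge need not slide under a given motion. The degree bound is surely far from optimal. We use a time interval of positive length, so we do not settle the form of Faugeras's conjecture that uses second derivatives at one instant only. Theorem~\ref{thm:predict} assumes that the excess loss is small. It gives neither a rate nor an efficient read-out. Finally, occluding contours of smooth objects are not rigid curves and need a separate treatment.

\section{Materials and Methods}

The proof of Theorem~\ref{thm:flow} uses the following classical results. Projective spaces and varieties are complex.

\subsection*{Riemann surfaces}
\textbf{(M1)} A regular analytic arc $X$ has a complete analytic continuation $X:\Sigma_X\to\PP^3$. Here $\Sigma_X$ is a connected Riemann surface whose points are the irreducible curve germs obtained by continuing the arc. Any holomorphic map from a connected Riemann surface to $\PP^3$ that locally reparametrizes a piece of the arc lifts uniquely to $\Sigma_X$. For an algebraic arc, $\Sigma_X$ is the normalization of its projective closure \cite{weyl}.

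\textbf{(M2)} The automorphisms of a connected Riemann surface $\Sigma$ form a Lie group. An automorphism is determined by, and depends smoothly on, its 2-jet at one point. If there is a non-constant holomorphic map $\C\to\Sigma$, then $\Sigma$ is $\PP^1$, $\C$, $\C^*$ or a torus. In the last two cases the identity component of $\Aut\Sigma$ is commutative \cite{fk}. An arcwise connected subgroup of a Lie group is a Lie subgroup \cite{yamabe}.

\subsection*{Algebraic groups}
\textbf{(M3)} Let $V$ be an irreducible variety with a commutative and associative rational composition law $m$, such that $(x,y)\mapsto(m(x,y),y)$ is birational. Then $(V,m)$ is birationally isomorphic to a connected commutative algebraic group \cite{weil}.

\textbf{(M4)} A connected commutative algebraic group $G$ has a largest vector subgroup $G_u$. The quotient $G/G_u$ is semi-abelian and has countably many automorphisms \cite{brion}. On a smooth irreducible variety, the rational functions with no zeros or poles form a countable group modulo constants. Indeed, such a function is determined up to a constant by its divisor on the boundary of a normal completion.

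\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Proof of Theorem~\ref{thm:flow}}\label{s:flow}

We assume that $\dot\sigma\ne0$ somewhere and find a special arc. To \emph{shrink} means to replace $I\times J$ by a smaller open rectangle and to move the origin into it. We first shrink so that $\dot\sigma$ never vanishes and $c$ is injective. In this section $Q(t)$ is only assumed invertible. Set
\[
P=Q(X-c),\quad Z=Y(\sigma)-d=\lambda P,\quad v=Q\dot c,\quad w=\dot d,\quad \Omega=\dot QQ^{-1},\quad n=Z\times Y'(\sigma).
\]
The vector $n$ is non-zero and parallel to $P\times P'$.

\subsection{Sliding edges are analytic}

At a fixed time, $n\cdot v$ is a non-zero multiple of $\det(X-c,X',\dot c)$. Suppose that it vanishes on an arc. Then the projection of $X-c$ along $\dot c$ is zero or has constant direction on a sub-arc, and this sub-arc is coplanar with $c$. Non-degeneracy excludes this, so we can shrink until $n\cdot v$ never vanishes. By Eqn.~\ref{eq:main}, the same reasoning applies to $n\cdot w$ at any time with $w\neq0$. After shrinking again, one of the following holds.
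\begin{itemize}
\item[(i)] The function $n\cdot w$ never vanishes and $d$ is injective. The two scenes then play symmetric roles.
\item[(ii)] The center $d$ is constant. We then replace $Y$ by its projection from $d$ onto a plane not containing $d$. This changes $\lambda$ but not $\sigma$.
\end{itemize}

Since $\dot P=\Omega P-v$, differentiating $Z=\lambda P$ in time gives
\begin{equation}\label{eq:first}
\dot\sigma\,Y'-(\dot\lambda/\lambda)\,Z+\lambda v=\Omega Z+w .
\end{equation}
The vectors $Y',Z,v$ form a basis. Hence, at each time, $\dot\sigma$, $\lambda$ and $\dot\lambda$ are rational functions of $(Y,Y')$ with non-vanishing denominators. Differentiating $Z=\lambda P$ twice and taking the product with $n$ gives
\begin{equation}\label{eq:second}
\dot\sigma^2\,n\cdot Y''=n\cdot\big(\ddot d+2\dot\lambda\dot P+\lambda\ddot P\big).
\end{equation}
Here $\dot P$ and $\ddot P$ are affine functions of $P=Z/\lambda$. So $n\cdot Y''$ is also a rational function of $(Y,Y')$.

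Parametrize $Y$ locally by a linear coordinate $e\cdot Y$, so that $e\cdot Y'=1$ and $e\cdot Y''=0$. In case (i), at a fixed point of $Y$, the time derivative of $n$ is $-w\times Y'$. It is not parallel to $n$, because $\det(Z,Y',w)\ne0$. Eqn.~\ref{eq:second} at two nearby times thus gives two independent components of $Y''$ perpendicular to $Y'$. In case (ii), one time suffices, because $Y''$ is perpendicular to the normal of the plane of $Y$, which is not parallel to $n$. In both cases, after shrinking,
\begin{equation}\label{eq:ode}
Y''=\Phi(Y,Y')
\end{equation}
with $\Phi$ rational and regular along the solution. Therefore $Y$ is analytic.

At time $0$, the point $X=c+Q^{-1}Z/\lambda$ is a rational function of $(Y,Y')$. So $X$ is analytic in the parameter $\sigma(\cdot,0)$, which we now call $s$. By the analytic implicit function theorem, $\sigma$ and $\lambda$ are locally analytic functions of $(s,c(t),d(t),Q(t))$. In particular, they are holomorphic in $s$ and $C^2$ in $t$.

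\subsection{Sliding extends to the complete analytic continuation}

Let $K_X$ be the smallest field of meromorphic functions on $\Sigma_X$ that contains the constants and the coordinates of $X$, and is closed under $(f,g)\mapsto df/dg$ for non-constant $g$. Define $K_Y$ in the same way. By Eqn.~\ref{eq:ode}, the field $K_Y=\C(Y,Y')$ is finitely generated.

The product of Eqn.~\ref{eq:first} with $n$ is
\begin{equation}\label{eq:depth}
\lambda\; n\cdot(v-\Omega P)=n\cdot w .
\end{equation}
In case (i), replacing $n$ by $P\times P'$ expresses $\lambda(\cdot,t)$ rationally in $X$ and its tangent direction. In case (ii), the equation of the plane expresses it rationally in $X$. In both cases $\lambda(\cdot,t)$ and the coordinates of $Y\circ\sigma(\cdot,t)$ lie in $K_X$. We saw above that the coordinates of $X\circ\sigma(\cdot,t)^{-1}$ lie in $K_Y$.

By (M1), the map $\sigma(\cdot,t)$ and its inverse extend to holomorphic maps between $\Sigma_X$ and $\Sigma_Y$. The extensions are mutually inverse by the identity theorem. We obtain an isomorphism $g_t:\Sigma_X\to\Sigma_Y$ with $g_t^*K_Y=K_X$. Use $g_0$ to identify the two surfaces and the two fields, and call them $\Sigma$ and $K$. By (M2), $g_t$ is a non-constant $C^2$ path in $\Aut\Sigma$ that preserves $K$, with $g_0=\mathrm{id}$.

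The next lemma is a form of the Weierstrass--Painlev\'e principle that functions with an addition theorem come from algebraic groups. We prove the version that we need.

\begin{lemma}\label{lem:group}
Let $K\neq\C$ be a field generated over $\C$ by finitely many functions $x_j(z)$ that are holomorphic near $0$. Suppose that every neighborhood of $0$ contains uncountably many $\tau$ such that $x_j(\cdot+\tau)\in K$ for all $j$. Then the elements of $K$ are meromorphic on $\C$, and $K$ is stable under all translations. Moreover, $K=\varphi^*\C(G)$ for a connected commutative algebraic group $G$ and a holomorphic homomorphism $\varphi:\C\to G$ with Zariski dense image.
\end{lemma}

\begin{proof}
Let the $x_j$ be holomorphic for $|z|<2r$, and fix $j$. Given $N$, let $(m_i)$ be a basis of the functions that are polynomials of degree at most $N$ in the generators. For some $N$, the functions
\begin{equation}\label{eq:dep}
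\big(x_j(z+\tau)\,m_i(z)\big)_i,\qquad \big(m_i(z)\big)_i
\end{equation}
are linearly dependent for uncountably many $\tau$ with $|\tau|<r$. Their Wronskian is holomorphic in $\tau$, so they are dependent for all $|\tau|<r$. Since the $m_i$ are independent, $x_j(\cdot+\tau)\in K$ for all such $\tau$. If the generators are meromorphic on a disc about $0$, these formulas extend them to a disc whose radius is larger by $r$. Iteration proves the first two assertions.

For each small $z$, regard Eqn.~\ref{eq:dep} as a row of functions of $\tau$. Its entries lie in $K$. These rows have a common non-zero null vector for each small $\tau$. So their maximal minors vanish, and they have a non-zero null vector over $K$. This expresses $x_j(z+\tau)$ rationally in $x(z)$ and $x(\tau)$.

We obtain a rational composition law $m$ on the Zariski closure $V$ of the curve $x(z)$. It is commutative and associative by density. For the Zariski dense set of points $y=x(\tau)$ with $\tau$ general, the map $m(\cdot,y)$ is birational, since it induces translation by $\tau$ on $K$. So $(x,y)\mapsto(m(x,y),y)$ has degree one, and (M3) gives $G$. The curve $x$ becomes a map $\varphi$ into $G$ that is holomorphic off a discrete set and satisfies $\varphi(z+\tau)=\varphi(z)+\varphi(\tau)$. This identity extends $\varphi$ to all of $\C$.
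\end{proof}

By (M2), the group generated by the $g_t$ contains a non-trivial real one-parameter subgroup. In a suitable local coordinate $z$ on $\Sigma$, it acts by translations. Lemma~\ref{lem:group} extends $X$ to a map from the whole $z$-plane to $\PP^3$, and (M1) lifts this map to $\Sigma$. Hence
\begin{equation}\label{eq:types}
\Sigma\ \text{ is }\ \PP^1,\ \C,\ \C^*\ \text{ or a torus.}
\end{equation}

\subsection{A criterion for exponential arcs}

Define the $3\times4$ matrices $A(t)=Q(t)[-c(t)\mid I_3]$ and $B(t)=[-d(t)\mid I_3]$. With $\lambda_t=\lambda(\cdot,t)\in K$, Eqn.~\ref{eq:main} becomes
\begin{equation}\label{eq:hom}
B(t)\,(1,Y)\circ g_t=\lambda_t\,A(t)\,(1,X).
\end{equation}
Suppose that $K$ is the function field of a smooth variety $M$ on which the $g_t$ act as automorphisms. Define the divisor of a vector of functions as the coefficientwise minimum of the divisors of its non-zero entries. Put $H=-\dv(1,X)$. Then $\dv\big(A(t)(1,X)\big)=-H+F_t$, where $F_t\geq0$ is supported on the prime divisors that $X$ maps to the point $c(t)$. Define $\tilde H$ and $\tilde F_t$ from $Y$ and $d(t)$ in the same way. Eqn.~\ref{eq:hom} gives
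\begin{equation}\label{eq:div}
\dv\lambda_t=H-g_t^*\tilde H+E_t,\qquad E_t=g_t^*\tilde F_t-F_t .
\end{equation}

If the $g_t$ commute, they all preserve the real analytic vector field $\dot\sigma(s,0)\partial_s$. Choose a real local coordinate $z$ in which this field is $\partial_z$. Then $g_t(z)=z+b(t)$ with $\dot b\ne0$, and after a change of time $g_t(z)=z+t$. We always use these coordinates in the commuting case.

\begin{lemma}\label{lem:exp}
Suppose that the $g_t$ commute, and that $\dv\lambda_t=H-g_t^*\tilde H$ on $M$ for all $t$, where $H,\tilde H$ are any divisors independent of $t$. Then an arc of $X$ is exponential of order at most six.
\end{lemma}

\begin{proof}
For small $t,t_1$, consider the element of $K$
\[
\chi(z)=\frac{\lambda(z,t)\,\lambda(z+t,t_1)}{\lambda(z,t+t_1)\,\lambda(z+t,0)} .
\]
Its divisor on $M$ is zero. By (M4), at each $z$ the quantity $\chi'/\chi$ takes countably many values as $(t,t_1)$ varies. It is continuous in $(t,t_1)$ and vanishes at $(0,0)$. So $\chi$ is independent of $z$.

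Put $h=\log\lambda$. Differentiating $\log\chi$ at $t_1=0$ shows that $\dot h(z+t,0)-\dot h(z,t)$ depends only on $t$. If $\beta'=\dot h(\cdot,0)$, integration in $t$ gives
\[
h(z,t)=h(z,0)+\beta(z+t)-\beta(z)+\gamma(t)
\]
for some function $\gamma$. Set $x=e^{h(\cdot,0)-\beta}(1,X)$ and $y=e^{-\beta}(1,Y)$. Then Eqn.~\ref{eq:hom} reads
\[
B(t)\,y(z+t)=e^{\gamma(t)}A(t)\,x(z).
\]

Work with functions of $z$ on a small interval. For small $a$ and $b$, let $U_a$ be the span of the entries of $x(z+a)$, and $V_b$ the span of the entries of $y(z+b)$. Both have dimension at most four. Let $W_{a,b}$ be the span of the entries of $A(b-a)\,x(z+a)$. The last identity gives $W_{a,b}\subset U_a\cap V_b$. Non-degeneracy gives $\dim W_{a,b}=3$.

Fix small $b_1\ne b_2$. The matrices $A(b_1-a)$ and $A(b_2-a)$ have different kernels, because $c$ is injective. Therefore
\[
U_a=W_{a,b_1}+W_{a,b_2}\subset V_{b_1}+V_{b_2}\qquad\text{for all small }a.
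\]
Moreover, $V_{b_1}\cap V_{b_2}$ contains $W_{0,b_1}\cap W_{0,b_2}$, which has dimension at least $3+3-4=2$. So $\dim(V_{b_1}+V_{b_2})\le6$. This space contains all small translates of the entries of $x$, and hence all their derivatives. The derivatives of all orders therefore span a space of dimension at most six that is stable under differentiation. The Cayley--Hamilton theorem gives the required differential equation.
\end{proof}

\subsection{Edges that are not algebraic}

Suppose that the analytic arc $X$ lies on no algebraic curve. Then $K$ has transcendence degree at least two. So $Y$ is not algebraic either, and $\Sigma$ is not compact.

We claim that the $g_t$ commute. If they do not, then $\Sigma=\C$ by Eqn.~\ref{eq:types} and (M2), and $g_t(z)=a(t)z+b(t)$ with $a$ non-constant. The commutators of pairs $g_t,g_{t_1}$ form a connected set of translations that contains the identity and some other element. Lemma~\ref{lem:group} applies, and $K=\varphi^*\C(G)$ is stable under all translations. It is therefore stable under $z\mapsto az$ for uncountably many $a$. Each such map induces a birational self-map $\psi$ of $G$ with $\psi(\varphi(z))=\varphi(az)$. By density $\psi$ respects addition, so it is a group automorphism. Its differential multiplies $\varphi'(0)$ by $a$. Since $G/G_u$ has countably many automorphisms, $\varphi'(0)$ must be tangent to $G_u$. Then $\varphi(\C)$ is a line in a vector group, so $\dim G=1$. This contradiction proves the claim.

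Now $g_t(z)=z+t$. By Lemma~\ref{lem:group} we can take $M=G$, with $g_t$ acting as translation by $\varphi(t)$. The rational map $X:G\dashrightarrow\PP^3$ has an image of dimension at least two. A divisor that it maps to a point lies in the closure of the locus where its differential has rank at most one. This is a proper subvariety, so there are finitely many such divisors. Since $c$ is injective, $F_t=0$ for all but finitely many $t$. The same holds for $\tilde F_t$ in case (i). In case (ii), $\tilde F_t=0$ because the plane of $Y$ misses $d$. After shrinking, $E_t=0$ for all $t$, and Lemma~\ref{lem:exp} gives a special arc.

\subsection{Algebraic edges}

Suppose that $X$ is algebraic. Then $\Sigma$ is compact, of genus at most one by Eqn.~\ref{eq:types}, and $Y$ is algebraic too. We take $M=\Sigma$. It remains to bound the degree of $X$ when Lemma~\ref{lem:exp} does not apply.

\paragraph{Zeros and poles of the depth ratio}
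After shrinking, either $c(t)$ never lies on $X(\Sigma)$ and $F_t=0$, or it is always a smooth point $X(p(t))$ and $F_t=[p(t)]$ with $\dot p\ne0$. The same alternative holds for $\tilde F_t$. Taking degrees in Eqn.~\ref{eq:div} gives $|\deg X-\deg Y|\le1$.

If $g_t^*\tilde F_t$ is constant on a sub-interval, shrink and absorb it into $H$. If $g_t(p(t))$ is constant on a sub-interval, shrink and absorb this point into $\tilde H$. Shrink once more so that any two remaining points of $E_t$ either always cancel or are always distinct. The first identity of Eqn.~\ref{eq:div} still holds. Now $E_t$ has at most two points, with multiplicities $\pm1$. For each such point $p(t)$, both $p(t)$ and $g_t(p(t))$ may be assumed to have non-zero velocity.

Let $L=\mathcal O(H)$ and $\tilde L=\mathcal O(\tilde H)$. The entries of $(1,X)$ and $(1,Y)$ are holomorphic sections of these line bundles, and $\deg L\geq\deg X$. The ratio $\lambda_t$ is a meromorphic map $L\to g_t^*\tilde L$ with divisor $E_t$.

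\paragraph{A linear system for the edge}
Let $\xi_t=(\dot\sigma/\sigma')\partial_s$. This is the velocity of the path $g_t$, so it extends to a non-zero holomorphic vector field on $\Sigma$. It has at most two zeros. The operator $\nabla=\partial_t-\xi_t$ annihilates functions of $g_t(s)$, so it acts on sections of $g_t^*\tilde L$. For a local holomorphic section $x$ of $L^{\oplus4}$, independent of time, put $f_i=\nabla^i(\lambda Ax)$. Call $x$ a \emph{solution} if, for all $t$ and away from $E_t$,
\begin{equation}\label{eq:system}
(f_0,f_1,f_2)=(By,\dot By,\ddot By)\quad\text{for some vector }y=y(s,t).
\end{equation}
In case (ii) we take $y\in\C^3$ and $B=I_3$ here. By Eqn.~\ref{eq:hom}, $(1,X)$ is a solution.

The matrices $B$ and $\dot B$ have no common kernel. So $y$ is a linear function of $(f_0,f_1)$, and Eqn.~\ref{eq:system} amounts to linear relations among the $f_i$ whose coefficients depend only on $t$. Three of them express $f_2$ through $f_0$ and $f_1$. For a solution, $\nabla f_0=f_1$ and $\nabla f_1=f_2$ give $B\nabla y=\dot B\nabla y=0$. Hence $\nabla y=0$.

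Write $\lambda^{-1}\circ\nabla\circ\lambda=\partial_t-D_t$. In local trivializations, $D_t=\xi_t-\nabla\log\lambda$. It is a first-order operator on $L$ with at most simple poles, located on $E_t$. We have
\begin{equation}\label{eq:fi}
\frac{f_0}\lambda=Ax,\qquad \frac{f_1}\lambda=\dot Ax-AD_tx,\qquad \frac{f_2}\lambda=\ddot Ax-2\dot AD_tx-A\dot D_tx+AD_t^2x .
\end{equation}
The matrices $A(t)$ at two distinct times have no common kernel. So the equations at two times determine the second derivative of $x$ from $x$ and its first derivative.

\paragraph{The system has bounded degree}
Fix $t_1\ne0$, write $D=D_0$, and let $|E_t|$ be the sum of the points of $E_t$. Put
\[
\Delta=\dv\xi_0+\dv\xi_{t_1}+|E_0|+|E_{t_1}|,\qquad \Delta_t=\Delta+|E_t|,
\]
so that $\deg\Delta_t\le10$. We have $D_t=\rho_tD+\kappa_t$, where $\rho_t=\xi_t/\xi_0$ and $\kappa_t$ are functions with poles bounded by $\Delta_t$. Then
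\[
\dot D_t=\dot\rho_tD+\dot\kappa_t,\qquad D_t^2=\rho_t^2D^2+(\xi_t\rho_t+2\rho_t\kappa_t)D+(\xi_t\kappa_t+\kappa_t^2),
\]
where $\xi_t$ acts as a derivation. So the equations at time $t$ are linear relations among $x,Dx,D^2x$ with poles bounded by $2\Delta_t$, and by $2\Delta$ when $t\in\{0,t_1\}$. Let $j=(x,Dx)$. After division by $\rho_{t_1}^2$, the times $0$ and $t_1$ give a system $Dj=Nj$, where the $8\times8$ matrix $N$ has poles bounded by $4\Delta$. After substituting for $D^2x$, each equation at time $t$ becomes a constraint $r\cdot j=0$, where $r\in K^8$ has poles bounded by $6\Delta_t$.

Applying $D$ to a constraint replaces $r$ by $\xi_0r+rN$, which adds at most $4\Delta_t$ to the bound on its poles. Let $\mathcal R\subset K^8$ be the $K$-span of all constraints and all their iterated derivatives. Its dimension is $8-k$ with $k\geq1$, since a non-zero solution exists. Each round of differentiation increases the span until it is stable. So $\mathcal R$ has a basis $r_1,\dots,r_{8-k}$ in which $r_i$ is a constraint differentiated at most $i-1$ times. The maximal minors of this basis have poles bounded by one divisor of degree at most
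\begin{equation}\label{eq:count}
\sum_{i=1}^{7}10\,\big(6+4(i-1)\big)=1260 .
\end{equation}

If $Dj=Nj$, then the quantities $r_i\cdot j$ satisfy a homogeneous linear system that is regular outside a finite subset of $\Sigma$. There they vanish identically if they vanish at one point. Consequently, outside a finite set, the solutions form a space of dimension $k$, and their values $j(s)$ fill the common kernel of the $r_i(s)$.

\paragraph{The case $E_t\ne0$}
Suppose first that $E_t$ contains a point $p(t)$ with multiplicity $-1$. Choose $t_2$ with $p(t_2)$ outside the finite set above, and let $x$ be any solution near $p(t_2)$. At each nearby time, regard the associated $y$ as a meromorphic function of $g_t(s)$. Locally its only possible pole is $g_t(p(t))$. Since $\nabla y=0$, this function does not depend on $t$. But $g_t(p(t))$ moves, so $y$ is holomorphic.

Hence $A(t)x=\lambda_t^{-1}By$ vanishes at $p(t)$. The kernel of $A(t)$ is a line, so all solutions are proportional at the points $p(t)$, and hence everywhere. By Cramer's rule, the common kernel of the $r_i$ is spanned by vectors whose non-zero entries are maximal minors up to sign. The first four entries of one of these vectors are not all zero, and they must be proportional to $(1,X)$. Eqn.~\ref{eq:count} gives $\deg X\le1260$.

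If $E_t$ consists of a single point of multiplicity $+1$, then we are in case (i). Exchanging the two scenes gives $\deg Y\le1260$, and so $\deg X\le1261$.

\paragraph{The case $E_t=0$}
If the $g_t$ commute, Lemma~\ref{lem:exp} applies. Otherwise $\Sigma=\PP^1$ by (M2), and the fields $\xi_t$ are not all proportional. They then have at most one common zero, counted with multiplicity. Choose an affine coordinate $s$ that puts this zero, if it exists, at infinity. Identify the global sections of $L$ with polynomials of degree at most $m=\deg L$.

The operators $D_t$ now have no poles. At a point where some $\xi_t$ is non-zero, Eqn.~\ref{eq:fi} at two nearby times gives a second-order system for $x$ that is regular at that point. So the solutions extend to $\C$. For a basis $x_1,\dots,x_k$ of solutions, the multivector
\[
\Pi=(x_1,x_1')\wedge\dots\wedge(x_k,x_k')
\]
has no zero in $\C$. We will see that it is a polynomial. Its coordinates are proportional to the maximal minors of the $r_i$, rewritten in terms of $(x,x')$. The coefficients of $D$ are polynomials of degree at most two, so Eqn.~\ref{eq:count} then gives $\deg\Pi\le1260+2\cdot7=1274$.

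Suppose that there is no common zero. Then the solutions are global sections of $L^{\oplus4}$, hence polynomials, and their 1-jets are also independent at infinity. In the coordinate $1/s$, the 1-jet of $x$ is $(s^{-m}x,\ ms^{1-m}x-s^{2-m}x')$. It follows that $\deg\Pi\ge k(m-2)$. Thus $\deg X\le m\le1276$.

Suppose that infinity is a common zero. Then $D_t=(a_ts+b_t)\partial_s+\eta_t$ with $a_t,b_t,\eta_t$ independent of $s$, and $a_t\neq0$ on some interval of times. Two such times give a system
\[
s\,\frac{d}{ds}(x,sx')=N_\infty(s)\,(x,sx')
\]
with $N_\infty$ holomorphic at infinity. The solutions are entire and grow at most polynomially, so they are polynomials. Choose the basis so that its members of each degree have independent leading coefficients. If $x_i$ has degree $m_i$ and leading coefficient $e_i$, then $(e_i,m_ie_i)$ is an eigenvector of $N_\infty(\infty)$ with eigenvalue $m_i$. These $k$ vectors are therefore independent, and
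\[
\sum_i m_i=\deg\big((x_1,sx_1')\wedge\dots\wedge(x_k,sx_k')\big)\le\deg\Pi+k\le1282 .
\]
The homogeneous coordinates of $X$ are a linear combination of the $x_i$. So $\deg X\le1282$.

In every case $X$ has a special arc. This proves Theorem~\ref{thm:flow}. \qed

\section{Proof of Proposition~\ref{prop:six}}\label{s:six}

The vectors $X(s)-c(t)$ and $Y(s+t)-d(t)$ are positive multiples of
\[
(\cos s,\sin s,\zeta)\quad\text{and}\quad(\cos(s+t),\sin(s+t),\zeta),\qquad \zeta=(1+e^{2s})(1+e^{s+t}).
\]
This gives Eqn.~\ref{eq:main} with $\dot\sigma=1$. The functions $\cos s,\sin s,\zeta$ are linearly independent, so the scenes are non-degenerate. No arc of $X$ is algebraic, because $X_2/X_1=\tan s$ and $X_3=e^{-s}$ are algebraically independent.

Suppose that $X(s(z))=(x_1,x_2,x_3)/x_0$ on an arc, where the $x_i(z)$ solve a constant-coefficient equation of order $r$. Then $e^{s(z)}$ and $e^{2is(z)}$ are quotients of exponential polynomials. So $ds/dz$ is meromorphic on $\C$, with at most simple poles whose residues lie in $\mathbb Z\cap\frac i2\mathbb Z=\{0\}$. Thus $s(z)$ is entire. Since $e^{s(z)}$ has growth order at most one, $s(z)$ is affine, and we may take $z=s$.

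Now $x_1\pm ix_2=he^{\pm is}$, $x_3=h(1+e^{2s})$ and $x_0=e^sx_3$ for a non-zero exponential polynomial $h$. Every exponent that occurs in these functions is a characteristic root of the equation. Let $\Lambda$ be the set of exponents of $x_3$. The functions $he^{\pm is}$ supply two roots whose imaginary parts lie above and below those of all elements of $\Lambda$.

The function $x_3$ vanishes at the points $i\pi(l+\frac12)$, $l\in\mathbb Z$, where $e^s$ alternates between $i$ and $-i$. So it cannot equal $e^{\mu s}(p+qe^s)$ with polynomials $p,q$, since both $p\pm iq$ would vanish identically. Hence $\Lambda$ is contained in no set $\{\mu,\mu+1\}$, and $\Lambda\cup(\Lambda+1)$ has at least four elements. Therefore $r\ge6$. \qed

\section{Proof of Theorem~\ref{thm:sfm}}\label{s:sfm}

\paragraph{The circle is ambiguous}
Write $\R^3=\C\times\R$. After a similarity, $c=(e^{i\theta(t)},0)$ and $X=(r(s),z(s))$ with $r$ real and positive. Put
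\[
Y=(1/r,\,-z/r),\qquad d=c,\qquad Q(t)(\zeta,z)=(-e^{i\theta(t)}\bar\zeta,\,-z).
\]
Then $Q\in\mathrm{SO}(3)$ and $Q(X-c)=(1-re^{i\theta},-z)=r\,(Y-d)$. This explanation is inequivalent, because $Q$ is not constant.

\paragraph{Reduction to a quadric}
Conversely, consider any explanation. By Theorem~\ref{thm:flow} we may take $\sigma=s$. We keep the notation of Sec.~\ref{s:flow} and write $\Omega P=\omega\times P$. Eqn.~\ref{eq:first} becomes
\begin{equation}\label{eq:noslide}
\lambda\,(v-\omega\times P)-w=\dot\lambda P .
\end{equation}
Suppose that $w=0$ at some time. Then $(\rho I_3+\Omega)P=v\ne0$, with $\rho=\dot\lambda/\lambda$. An arc with $\rho\neq0$ lies on a rational curve of degree at most three, and an arc with $\rho=0$ lies on a line. Both are special. So $w$ never vanishes.

By Eqn.~\ref{eq:noslide}, at each time the edge lies in the zero set of
\begin{equation}\label{eq:quadric}
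q_t(P)=\det(P,\ \omega\times P-v,\ w)=(\omega\cdot w)|P|^2-(\omega\cdot P)(w\cdot P)-P\cdot(v\times w).
\end{equation}
The quadratic part has eigenvalues $\omega\cdot w$ and $(\omega\cdot w\pm|\omega||w|)/2$. It is non-zero when $\omega\ne0$. We distinguish three kinds of times.

\paragraph{Times with $\omega=0$}
Non-degeneracy and Eqn.~\ref{eq:quadric} force $w=kv$ for a scalar $k$. Then $(\lambda-k)v=\dot\lambda P$. The vectors $P$ and $v$ are independent for a dense set of $s$. So $\dot\lambda=0$ and $\lambda=k$ along the whole edge.

\paragraph{Times with $\omega\ne0$ and $q_t$ reducible over $\C$}
The factors of $q_t$ can be taken real, since otherwise the edge lies on a line. The eigenvalues above then force $\omega\cdot w=0$. The linear part of $q_t$ vanishes at $P=w$, so comparing coefficients gives
\[
q_t=-(\omega\cdot P)(w\cdot P-k),\qquad k\omega=w\times v .
\]
No arc lies in a plane through the camera. Hence the whole edge lies in the plane $w\cdot P=k$, and $k\ne0$. On this plane, $v-\omega\times P=(v\cdot P)\,w/k$. Eqn.~\ref{eq:noslide} now gives
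\begin{equation}\label{eq:affine}
\dot\lambda=0,\qquad \frac1\lambda=\frac{\dot c\cdot(X-c)}k .
\end{equation}
The last expression is a non-constant affine function on the plane, because $w\times v\neq0$. So $\lambda$ is not constant along the edge.

\paragraph{Times with $\omega\ne0$ and $q_t$ irreducible do not occur}
At such a time, let $\mathcal Q$ be the quadric $q_t=0$ in the coordinates of the true scene. It meets any other quadric in curves of degree at most four and genus at most one. So $\mathcal Q$ is the only quadric that contains the edge, and it is the same at all nearby times.

The quadratic part of $q_t$ has trace $2\,\omega\cdot w$, so it determines the product $(\omega\cdot P)(w\cdot P)$. Thus $\mathcal Q$ determines the unordered pair of directions of $Q^{-1}\omega$ and $Q^{-1}w$. By continuity, $Q^{-1}w$ is parallel to a fixed unit vector $e$ on an interval of times. By Eqn.~\ref{eq:quadric}, the lines $c(t)+\R e$ lie on $\mathcal Q$.

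If $\dot c$ is parallel to $e$ throughout, then $v\times w=0$ and every $c(t)$ is a singular point of $\mathcal Q$. This is impossible for an irreducible quadric. So on a smaller interval the lines sweep an open part of $\mathcal Q$, which must then be invariant under translation along $e$. Hence $w$ is in the kernel of the quadratic part, that is, $(\omega\cdot w)w=|w|^2\omega$. Therefore $\omega$ is parallel to $w$, and $\mathcal Q$ is a circular cylinder. Also $\frac{d}{dt}(Qe)=\omega\times Qe=0$, so $d$ moves monotonically along a fixed line of direction $Qe$.

Let $(\theta,z)$ be the angle and height of $X(s)$ on the cylinder. Choose three nearby times, at which $c$ has distinct angles $\theta_i$ and heights $h_i$, and $d$ has distinct heights $\tilde h_i$. On a suitable arc, the distance from $X$ to the $i$-th line $c+\R e$ is a fixed multiple of $S_i=\sin\frac{\theta-\theta_i}2\neq0$. The distance from $Y$ to the line of $d$ does not depend on time. Corresponding rays in the two scenes have the same slope, so
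\[
z-h_i=\big(f(s)-\tilde h_i\,g(s)\big)S_i,\qquad i=1,2,3,
\]
for some functions $f$ and $g$. The matrix with rows $(z-h_i,\ S_i,\ \tilde h_iS_i)$ is therefore singular. This gives $z\,T_1=T_2$, where $T_1,T_2$ are quadratic forms in $(\cos\frac\theta2,\sin\frac\theta2)$ and
\[
T_1=(\tilde h_3-\tilde h_2)S_2S_3+(\tilde h_1-\tilde h_3)S_3S_1+(\tilde h_2-\tilde h_1)S_1S_2\not\equiv0 .
\]
So an arc of $X$ lies on a rational curve of degree at most four, with parameter $\tan\frac\theta2$. This contradicts the absence of special arcs.

\paragraph{Conclusion}
We have shown that $\dot\lambda=0$ at all times, so $\lambda=\lambda(s)$. If $\lambda$ is constant, then all times are of the first kind. In that case $Q$ is constant and $\dot d=\lambda Q\dot c$, so the explanation is equivalent.

Otherwise all times are of the second kind. The edge is planar and not straight, so $1/\lambda$ extends to a unique affine function on its plane. The zero set of this function is a line $\mathcal L$ that misses the edge. By Eqn.~\ref{eq:affine}, $\dot c\cdot(o-c)=0$ for every $o\in\mathcal L$ and every time. The distance from $c$ to each point of $\mathcal L$ is therefore constant, and $c$ moves on a circle with axis $\mathcal L$. \qed

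\section{Proof of Theorem~\ref{thm:predict}}\label{s:predict}

Write $\ell(p,q)=p\,a(q)+(1-p)\,b(q)$. Then $a'<0<b'$ on $(0,1)$. Let $p_0=(\mu_0+\mu_1)/2$, and let $q_0\in(0,1)$ minimize $\ell(p_0,\cdot)$. We have
\[
\ell(p,q)=\ell(p_0,q)+(p-p_0)\,(a-b)(q).
\]
So $\ell(p,q)\ge\ell(p,q_0)$ if $p>p_0$ and $q\le q_0$, and also if $p<p_0$ and $q>q_0$. The function $p\mapsto\ell(p,q_0)-\inf_q\ell(p,q)$ is convex and vanishes at $p_0$. It is positive elsewhere, because $\partial_q\ell(p,q_0)\ne0$ for $p\ne p_0$. It is therefore at least some $\kappa>0$ outside $(\mu_0,\mu_1)$.

Let $\hat S=\{\nu:\hat e_\nu>q_0\}$. Each voxel in the symmetric difference $\hat S\,\triangle\,S_\delta(\Theta)$ contributes at least $\kappa\delta^2$ to $\varepsilon$. Define the read-out $\hat\Theta$ to be a scene in $\mathcal C$ that minimizes the integer $|\hat S\,\triangle\,S_\delta(\hat\Theta)|$. The triangle inequality gives
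\begin{equation}\label{eq:symdiff}
\delta^2\,\big|S_\delta(\hat\Theta)\,\triangle\,S_\delta(\Theta)\big|\le2\varepsilon/\kappa .
\end{equation}

Let $\Theta_\infty$ be the limit of a subsequence of read-outs. Suppose that its event surface, which is compact, misses a point of the true surface over $I\times J$. Then some ball about this point is eventually disjoint from all voxels of $S_\delta(\hat\Theta)$. The same ball contains at least a constant times $\delta^{-2}$ voxels of $S_\delta(\Theta)$. This contradicts Eqn.~\ref{eq:symdiff}.

So the event surface of $\Theta_\infty$ contains the true surface over $I\times J$. Its parametrization is continuous and injective on a compact set, and so has a continuous inverse. This inverse defines a continuous $\sigma$, and $\Theta_\infty$ explains the events of $\Theta$ on $I\times J$. Theorems~\ref{thm:flow} and \ref{thm:sfm} give the remaining assertions. \qed

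\end{document}
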